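# The Limits of Loop Nests: Data Movement Exponents for Classical Matrix Multiplication at Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Movement Distance (DMD) charges each memory access the square root of its reuse distance. Smith, Goldfarb and Ding showed that square tiles reduce the DMD of $N\times N$ matrix multiplication from order $N^4$ to, at best, order $N^{3.5}$. We study how much further loop transformations can go for classical multiplication, in which each of the $N^3$ products is formed once. Let
$$\kappa_n=\frac{9}{6n-10+(-1/2)^{n-3}}\qquad(n\ge3).$$
For fixed $d\ge3$, the optimal DMD of a tiling with $d$ loops is $\Theta(N^{3+\kappa_d})$, even when tiles may be skewed. For affine programs with a fixed number of loops, statements and inequalities, the optimal exponent is $3+\kappa_\rho$, where $\rho$ bounds the total dimension of each statement's three reuse spaces. Every such program is therefore polynomially worse than in-place recursion, however its coefficients depend on $N$. Finally, subscripts that wrap around modulo $N$ can beat tiling. With padding, the optimal exponent for $d$ loops that each run for one full period is $3+1/d$. In particular, one triple loop has DMD $\Theta(N^{10/3})$, which no tiling with six loops attains.

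## 1 Introduction

A tiled loop nest is tuned for a few cache sizes, while a recursive algorithm serves all sizes at once. A comparison on one machine cannot quantify this difference, since the nest may have been tuned for that machine. DMD can, because it combines a program's behavior at all cache sizes into one number.

Smith, Goldfarb and Ding [13] computed or bounded this number for six matrix multiplication programs. Two are loop nests. The naive nest has DMD $\Theta(N^4)$. A five-loop nest with $D\times D$ tiles has DMD $\Theta(N^3D+N^4/D)$, which is $\Theta(N^{3.5})$ for the best $D$. For recursive classical multiplication with recycled temporaries they prove $O(N^{10/3})$. Older analyses [1, 5] give $O(N^3\log N)$ when the recursion works in place.

These analyses concern individual programs. A loop optimizer chooses among many: it can interchange, skew and split loops, add levels of tiles, and pack data into buffers. This paper proves lower bounds that hold across all such choices at a fixed code size, and gives programs that attain them.

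## 2 Main Contributions

All results concern classical multiplication, with loop depth fixed as $N$ grows. The lower bounds allow arbitrary copying and arbitrary management of temporaries.

- **Affine programs.** An affine program of fixed size and reuse dimension at most $\rho$ has DMD $\Omega(N^{3+\kappa_\rho})$. This exponent is attained for every $\rho\ge3$ (Theorems 1 and 2).
- **Cache obliviousness.** At some cache size, an affine program of fixed size and depth $d$ incurs $\Omega(N^{1/(2d)})$ times as many misses as recursion, under every replacement policy (Theorem 1).
- **Tilings.** The optimal exponent with $d$ loops is $3+\kappa_d$, and skewed tiles do not improve it (Theorems 2 and 3). For the five-loop nest of [13], unequal tile sides lower the exponent from $7/2$ to the optimal $31/9$.
- **Cyclic nests.** With $d$ full-period loops modulo $N$, and padding allowed, the optimal exponent is $3+1/d$ (Theorem 4).

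If an affine program of fixed size is classified only by its depth $d\ge3$, these results place the optimal exponent between $3+1/(2d)$ and $3+1/d$. We do not determine its exact value.

## 3 Background and Motivation

### 3.1 Locality Concepts

A *reuse* is a pair of consecutive accesses to one location. Its *reuse distance* is the number of distinct locations accessed from the first to the second, inclusive. A program's DMD is the sum of the square roots of its reuse distances [3, 13]. First accesses and index arithmetic are not charged, and each location holds one value.

**Definition 1 (Classical Program).** A classical program starts with each entry of $A$ and $B$ in one location. Each instruction copies a value, forms a product $A[i][k]\cdot B[k][j]$, or adds two partial sums of one entry of $C$. It accesses its operands and its destination. Multiplication and addition may be fused, and sums may start from zero. Every product is formed exactly once, and every entry of $C=AB$ is eventually gathered in one location.

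We take $N\ge2$ and identify products with points $(i,j,k)$ of the cube $\{0,\dots,N-1\}^3$, or of $\mathbb Z_N^3$. A product *touches* one entry of each array $X$, given by a coordinate projection $\pi_X$. The *axis* of $X$ is the coordinate axis that $\pi_X$ discards. All our upper bounds use only the statement `C[i][j] += A[i][k]*B[k][j]`.

### 3.2 Affine Programs

**Definition 2 (Affine Program).** A classical program is affine, with *depth* $d$ and *size* $f$, if its multiplications can be divided among at most $f$ statements of the following form.

- The iterations are the integer points of a polyhedron given by at most $f$ linear inequalities in at most $d$ variables.
- The iterations run in lexicographic order.
- Iteration $t$ forms the product $\phi(t)$, where $\phi$ is an integer affine map reduced modulo $N$.

Statements may be interleaved arbitrarily, and all coefficients may depend arbitrarily on $N$. The definition covers imperfect nests, affine guards and peeled boundaries. A quotient or remainder by a constant, other than the final reduction modulo $N$, is expressed with one more variable and two more inequalities.

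The next notion adapts the reuse vector spaces of Wolf and Lam [15].

**Definition 3 (Reuse Dimension).** The *reuse space* of array $X$ in a statement is the real span of the differences between iterations that touch the same entry of $X$. A statement's *reuse dimension* is the sum of the dimensions of its three reuse spaces. A program's reuse dimension is the maximum over its statements.

Reuse dimension is at most $3d$. It is 3 for the naive nest and at most 5 for the tiled nest of [13].

The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $f$. Logarithms are natural.

### 3.3 Why Fix the Code Size?

Let $N$ be a power of two, and consider the recursion that updates $C$ in place through eight calls of half the size. A call of size $n$ contains $O(n^2)$ reuses that lie in no single subcall, each of distance at most $3n^2$. Each level thus costs $O(N^3)$, and the DMD is $O(N^3\log N)$. This is the LRU form of a bound of Aggarwal et al. [1]. The same program has $O(N^3/\sqrt M)$ misses at every cache size $M\le N^2$ [5].

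This recursion can be written with $3\log_2N$ loops. With unboundedly many statements, every order of the products is affine. A comparison between loops and recursion must therefore limit the size of the loop code.

### 3.4 Windows and Growth Rates

All our lower bounds use the two lemmas of this subsection. The first follows the partition method of Hong and Kung [7].

Cut an execution into $W$ consecutive *windows*, and choose an array $X$. Let $F_w$ be the number of entries of $X$ touched by the products in window $w$, and let $F=\sum_wF_w$. Define
$$\Psi=\max\frac{F^{3/2}}{\sqrt W},\qquad \psi=\log\frac{\Psi}{N^3},$$
where the maximum is over all cuts and all three arrays. Taking a single window shows that $\psi\ge0$.

**Lemma 1 (Window Bound).** *Every classical program has $DMD\ge\Psi/6$. If $\Psi\ge4N^3$, there is also a cache size $M$, with $(\Psi/N^3)^2/8\le M\le N^2$, at which every replacement policy has at least $\Psi/(6\sqrt M)$ misses.*

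*Proof.* Fix a maximizing cut and array.

Suppose first that $X$ is $A$ or $B$. Let $G_w$ count the entries touched both in $w$ and in an earlier window. For each of them, $w$ reads a location that held the entry when $w$ began. That location was accessed before $w$: either it was written by a copy, or it is the original location of an entry already used. Different entries give different locations. List these locations by first access in $w$. The reuse ending at the $q$-th such access has distance at least $q$.

Now suppose that $X=C$. Let $G_w$ count the entries touched both in $w$ and in a later window. For each of them, some location written in $w$ holds a partial sum of that entry when $w$ ends, and is read afterwards. These locations are distinct. List them by last access in $w$, latest first. The reuse starting at the $q$-th such access has distance at least $q$.

In both cases no reuse is counted twice, and $\sum_wG_w=F-N^2$. By convexity,
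$$DMD\ge\frac23\sum_wG_w^{3/2}\ge\frac23\cdot\frac{(F-N^2)^{3/2}}{\sqrt W}.$$
If $F\ge2N^2$, this is at least $\Psi/6$. Otherwise $\Psi\le2^{3/2}N^3$, and the reads of $A$ operands alone give $DMD\ge N^3-N^2\ge\Psi/6$.

For the second claim, use $F/W\le N^2$ and $F\le N^3$. These give $F\ge\Psi/N\ge4N^2$ and $F/W\ge(\Psi/N^3)^2\ge16$. Put $M=\lfloor F/(4W)\rfloor$, so that $M\ge F/(8W)$. Window $w$ accesses at least $G_w$ locations and so has at least $G_w-M$ misses. The total is at least
$$F-N^2-WM\ge F/2\ge\Psi/(6\sqrt M).\qquad\square$$

The second lemma is the source of $\kappa_n$. Summing a geometric series gives
$$\frac1{\kappa_n}=\frac23\sum_{m=1}^{n-2}\Bigl(1-(-\tfrac12)^m\Bigr).\tag{1}$$
In particular, $\kappa_n$ decreases from $\kappa_3=1$.

**Lemma 2 (Growth Rate).** *Let $n\ge3$, and let $a_2,\dots,a_{n+1}$ be reals with $a_{n+1}=a_n$ and*
$$a_{t+1}+a_{t+2}-2a_t\le2\theta\qquad(2\le t\le n-1).$$
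*Then $\theta\ge\kappa_n(a_n-a_2)$.*

*Proof.* Put $g_t=a_{t+1}-a_t$. The hypotheses say that $g_n=0$ and $2g_t+g_{t+1}\le2\theta$. The weights $w_t=\frac13(1-(-\frac12)^{t-1})$ are nonnegative, with $w_1=0$ and $2w_t+w_{t-1}=1$. Hence, by (1),
$$a_n-a_2=\sum_{t=2}^{n-1}w_t(2g_t+g_{t+1})\le2\theta\sum_{t=2}^{n-1}w_t=\frac{\theta}{\kappa_n}.\qquad\square$$

## 4 Affine Program Reuse Analysis

Fix an affine program of depth $d$, size $f$ and reuse dimension at most $\rho$, where $\rho\ge3$. The analysis has four steps:

1. find a centrally symmetric set containing a constant fraction of the iterations;
2. express reuse within a window as a count of lattice points in that set;
3. show that, as windows lengthen, the three counts grow in at most $\rho$ phases in total;
4. order the phases and apply Lemma 2.

### 4.1 A Symmetric Core

Choose a statement with at least $N^3/f$ iterations. Let $P$ be its polyhedron and $\phi$ its subscript map. Decreasing $d$ if necessary, we take $P\subseteq\mathbb R^d$.

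**Lemma 3 (Symmetric Core).** *There are a point $t^*\in\mathbb Z^d$ and a compact convex set $K=-K$ such that $t^*+K\subseteq P$ and*
$$T:=|K\cap\mathbb Z^d|\ge N^3/f^{d+1}.$$

*Proof.* Write $P=\{t:\lambda_m(t)\ge0,\ 1\le m\le f\}$ with each $\lambda_m$ affine, repeating an inequality if needed. Some set $U$ of at least $N^3/f^{d+1}$ iterations lies in one residue class modulo $f\mathbb Z^d$.

Let $y_m$ maximize $\lambda_m$ over $U$, and put $t^*=\frac1f\sum_my_m$. This is an integer point. Since $\lambda_m\ge0$ on $U$, we have $\lambda_m(t^*)\ge\lambda_m(y_m)/f$. For $y,y'\in U$, the integer vector $v=(y-y')/f$ therefore satisfies
$$\lambda_m(t^*+v)=\lambda_m(t^*)+\frac{\lambda_m(y)-\lambda_m(y')}{f}\ge0.$$
There are at least $|U|$ such vectors. Let $K$ be their convex hull. $\square$

We call the iterations in $t^*+K$ the *core*.

### 4.2 Counting Reuse

Choose a linear form $h$ that is strictly increasing along the lexicographic order of the finite set $K\cap\mathbb Z^d$. Rapidly decreasing positive coefficients suffice. For $u>0$ put
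$$K_u=\{v\in K:|h(v)|\le u\}.$$

**Lemma 4 (Lattice Counts).** *Let $\Lambda$ be a subgroup of $\mathbb Z^d$, and let $R(u)=|\Lambda\cap K_u|$.*

*(a) For every integer $m\ge1$, $|\Lambda\cap mK_u|\le(2m)^dR(u)$.*

*(b) If a subset of $K$ lies in one coset of $\Lambda$, and $h$ varies by at most $u$ on it, then it has at most $4^dR(u)$ points.*

*(c) If $u'\ge u$, then $R(u')\lesssim(u'/u)R(u)$.*

*Proof.* (a) The group $\Lambda$ has at most $(2m)^d$ classes modulo $2m\Lambda$. If $y,y'\in\Lambda\cap mK_u$ are in the same class, then $(y-y')/(2m)\in\Lambda\cap K_u$. So each class contributes at most $R(u)$ points.

(b) Subtracting one point of the subset maps the subset into $\Lambda\cap2K_u$. Apply (a).

(c) Cover $[-u',u']$ by at most $3u'/u$ intervals of length $u$, and apply (b). $\square$

Let $\phi_0:\mathbb Z^d\to\mathbb Z_N^3$ be the linear part of $\phi$, and let $\Lambda_X=\ker(\pi_X\circ\phi_0)$. Two iterations touch the same entry of $X$ exactly when their difference lies in $\Lambda_X$. Define
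$$S(u)=|\mathbb Z^d\cap K_u|,\qquad R_X(u)=|\Lambda_X\cap K_u|.$$
Here $S$ measures the work in a window, and $R_X$ measures how often the window uses an entry of $X$.

**Lemma 5 (Reuse Constraints).** *For every $u>0$ and every array $X$,*
$$R_A(u)R_B(u)R_C(u)\lesssim S(u),\tag{2}$$
$$\log S(u)-3\log R_X(u)\le2\psi+O(1).\tag{3}$$
*Moreover, $R_X(u)\gtrsim N$ for all sufficiently large $u$.*

*Proof.* For (2), choose $v_X\in\Lambda_X\cap K_u$ for each $X$. The three images $\phi_0(v_X)$ lie on different coordinate axes, so the sum $v_A+v_B+v_C$ determines each image. No product is formed twice, so $\phi_0$ is injective on $K\cap\mathbb Z^d$. The sum therefore determines each $v_X$. It lies in $3K_u$, and Lemma 4(a) gives (2).

For (3), group the core iterations $t^*+v$ by the value of $\lfloor h(v)/u\rfloor$. The groups run one after another. We can thus cut the whole execution into $W$ windows, each containing exactly one nonempty group. By Lemma 4(b), a group touches each entry of $X$ at most $4^dR_X(u)$ times. Products outside the core can only increase $F$, so
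$$F\gtrsim T/R_X(u).$$

Next choose an iteration $t^*+v_w$ from each group. The sets $v_w+(\mathbb Z^d\cap K_u)$ lie in $2K$. A point $y$ belongs to at most three of them, because membership requires $|h(y)-h(v_w)|\le u$. Since $K=K_{u'}$ for large $u'$, Lemma 4(a) gives
$$W\,S(u)\le3\cdot4^dT.$$
Combining the two bounds, $\Psi\gtrsim T\sqrt{S(u)/R_X(u)^3}$. As $T\gtrsim N^3$, this proves (3).

Finally, some entry of $X$ is touched by at least $T/N^2\gtrsim N$ core iterations. Lemma 4(b) gives the last claim. $\square$

### 4.3 Phases of Reuse

In a rectangular nest, the reuse of an array grows in proportion to the window during a loop along its axis, and stays constant during other loops. The next lemma recovers this pattern in every affine statement.

**Lemma 6 (Reuse Phases).** *Let $\rho_X$ be the dimension of the reuse space of $X$. There are at most $\rho_X$ bounded intervals, with disjoint interiors, such that*
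$$\log R_X(e^\tau)=r_X(\tau)+O(1)\qquad\text{for all real }\tau,$$
*where $r_X(\tau)$ is the total length of the parts of these intervals to the left of $\tau$.*

*Proof.* Write $R=R_X$ and $\Lambda=\Lambda_X$. Let $V(u)$ be the span of $\Lambda\cap K_u$. For $v\in\Lambda\cap K$, the iterations $t^*$ and $t^*+v$ touch the same entry, so $V(u)$ lies in the reuse space. Also $V(u)=0$ for small $u$.

Thus $V(u)$ increases at points $0<u_1<\dots<u_m$, where $m\le\rho_X$. Set $u_{m+1}=\infty$. For $u<u_1$ we have $R(u)=1$.

Fix $q$, and put $V=V(u_q)$ and $w_q=\max\{h(z):z\in K\cap V\}$. A vector entering at $u_q$ has $|h|=u_q$, so $w_q\ge u_q$. We claim that
$$R(u)\asymp R(u_q)\,u/u_q\qquad(u_q\le u\le w_q).\tag{4}$$
The upper bound is Lemma 4(c).

For the lower bound, choose a basis of $V$ from $\Lambda\cap K_{u_q}$. Rounding coordinates in this basis shows that, for every $z\in V$, the set $z+dK_{u_q}$ contains a point of $\Lambda$.

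Put $\Delta=(2d+3)u_q$. For each integer $0\le n\le u/\Delta$, scale a maximizer of $h$ on $K\cap V$ to get $z_n\in K_u\cap V$ with $h(z_n)=n\Delta$. Choose $y_n\in\Lambda\cap(z_n+dK_{u_q})$. On the set $y_n+(\Lambda\cap K_{u_q})$, the form $h$ stays within $(d+1)u_q$ of $n\Delta$. These sets are therefore disjoint.

There are at least $u/\Delta$ of them, each has $R(u_q)$ points, and all lie in $\Lambda\cap(d+2)K_u$. Lemma 4(a) now gives (4).

If $w_q\le u<u_{q+1}$, then $\Lambda\cap K_u\subseteq K\cap V$, where $|h|\le w_q$. Hence $R(u)=R(w_q)$. By Lemma 4(c), $R$ jumps by at most a constant factor at each $u_q$. The lemma follows, with the intervals
$$[\,\log u_q,\ \log\min(w_q,u_{q+1})\,],\qquad 1\le q\le m.\qquad\square$$

### 4.4 Final Bound

Collect the intervals of all three arrays, discarding those of length zero. At most $\rho$ remain, and intervals of different arrays may overlap. Sort them by right endpoint, breaking ties arbitrarily.

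Start three counters $x_A,x_B,x_C$ at zero. Each interval in turn makes one *move*, which adds its length to the counter of its array.

Consider the move for an interval $[\sigma,\tau]$ of $X$, and call the other arrays $Y$ and $Z$. Just before the move,
$$x_X=r_X(\sigma),\qquad x_Y\le r_Y(\tau),\qquad x_Z\le r_Z(\tau).$$
Also $r_X(\tau)=r_X(\sigma)+\tau-\sigma$. Applying (2), Lemma 4(c) and (3) in that order gives
$$\begin{aligned}
x_Y+x_Z-2x_X&\le r_A(\tau)+r_B(\tau)+r_C(\tau)-(\tau-\sigma)-3r_X(\sigma)\\
&\le\log S(e^\tau)-(\tau-\sigma)-3r_X(\sigma)+O(1)\\
&\le\log S(e^\sigma)-3r_X(\sigma)+O(1)\\
&\le2\psi+O(1).
\end{aligned}$$
So there is a number $\theta\ge0$, with $\theta=\psi+O(1)$, such that
$$x_Y+x_Z-2x_X\le2\theta\quad\text{whenever }x_X\text{ is about to be raised.}\tag{5}$$

Let $a_t$ be the smallest counter after $t$ moves, and keep $a_t$ constant once the moves run out. We check that $a_{t+1}+a_{t+2}-2a_t\le2\theta$. Fix a counter that is smallest after $t$ moves, and let $b\le c$ be the values of the other two at that time.

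- If this counter is never raised again, then $a_{t+2}=a_{t+1}=a_t$.
- Otherwise, apply (5) at its next move. The other counters have not decreased, so $b+c-2a_t\le2\theta$. One move leaves one of the two smallest counters unchanged, so $a_{t+1}\le b$. Two moves leave some counter unchanged, so $a_{t+2}\le c$.

Since two moves leave some counter unchanged, $a_2=0$. The last claim of Lemma 5 gives $a_{\rho+1}=a_\rho\ge\log N-O(1)$. Lemma 2 now yields
$$\psi\ge\kappa_\rho\log N-O(1).$$
With Lemma 1, this proves our main lower bound.

**Theorem 1 (Affine Program DMD: Lower Bound).** *Let $\rho\ge3$. Every affine program of depth $d$, size $f$ and reuse dimension at most $\rho$ satisfies*
$$DMD\gtrsim N^{3+\kappa_\rho}.$$
*For $N$ sufficiently large in terms of $d$, $f$ and $\rho$, there is also a cache size $M$, with $N^{2\kappa_\rho}\lesssim M\le N^2$, at which every replacement policy has $\gtrsim N^{\kappa_\rho}\cdot N^3/\sqrt M$ misses. One may always take $\rho=3d$, and $\kappa_{3d}>1/(2d)$.*

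## 5 Data Movement Distance Analyses

We now analyze three families of loop nests. Rectangular tilings show that Theorem 1 is tight in $\rho$. Skewed tilings can have larger reuse dimension at the same depth, but have the same optimal exponent. Cyclic nests have a smaller one.

**Definition 4 (Tiling).** A tiling of depth $d$ is a classical program that forms the products $p=(i,j,k)$ in the lexicographic order of $d$ indices
$$t_\ell=\lfloor n_\ell\cdot p+c_\ell\rfloor,\qquad n_\ell\in\mathbb R^3.$$
Each offset $c_\ell$ may depend on the indices of the enclosing loops. Three of the $n_\ell$, those of the *point loops*, must be linearly independent integer vectors.

This is tiling by families of parallel hyperplanes [8]. Directions and spacings may depend on $N$, and point loops may appear anywhere in the nest.

### 5.1 Rectangular Tiling

Fix $d\ge3$. Set $a_0=a_1=a_2=0$ and
$$a_{t+1}-a_t=\tfrac23\kappa_d\bigl(1-(-\tfrac12)^{d-t}\bigr)\qquad(2\le t\le d).$$
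These increments lie in $[0,\kappa_d]$, and (1) gives $a_d=a_{d+1}=1$. Set $a_{d+2}=1$. Substitution shows that
$$a_{t+1}+a_{t+2}-2a_t\le2\kappa_d\qquad(0\le t<d),\tag{6}$$
with equality for $t\ge2$.

Let $D_t$ be the least power of two that is at least $N^{a_t}$. Number the loops $0,\dots,d-1$ from the inside, and assign them the coordinates $k,j,i,k,j,i,\dots$ in rotation. The index of loop $t$ is its coordinate divided by $D_t$, rounded down.

This nest is a tiling of depth $d$. It is also an affine program of depth $d$ and size $2d$. Iterations that touch the same entry of an array differ only in the loops along that array's axis, so the reuse dimension is at most $d$.

Call one execution of the $t$ innermost loops a *level-$t$ block*. It is a box with sides $D_t\le D_{t+1}\le D_{t+2}$, clipped to the cube.

Reuses within one iteration cost $O(N^3)$ in total. For any other reuse, let $t$ be the outermost loop in which its two iterations differ. The reused entry belongs to the array $X$ whose axis is the coordinate of loop $t$. All level-$t$ blocks within one level-$(t+1)$ block touch the same entries of $X$. The reuse thus joins consecutive level-$t$ blocks and has distance at most $6D_{t+1}D_{t+2}$.

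Each entry of $X$ has at most $N/D_t$ reuses of this kind. By (6),
$$DMD\lesssim N^3+N^3\sum_{t=0}^{d-1}\frac{\sqrt{D_{t+1}D_{t+2}}}{D_t}\lesssim N^{3+\kappa_d}.$$

**Theorem 2 (Rectangular Tiling DMD).** *For every $d\ge3$ and every $N$, there is a rectangular tiling of depth $d$ with $DMD\lesssim N^{3+\kappa_d}$. It is an affine program of size $2d$ and reuse dimension at most $d$. Hence the exponent in Theorem 1 is attained for every $\rho\ge3$.*

For $d=5$, the loop order is `jj, kk, i, j, k`, as in [13]. The tile sides are about $N^{5/9}$ along $j$ and $N^{1/3}$ along $k$, and the DMD is $\Theta(N^{31/9})$.

### 5.2 Skewed Tiling

Consider any tiling of depth $d$, with its loops now numbered $1,\dots,d$ from the outside. We approximate its tiles by ellipsoids. Put
$$Q_0=N^{-2}I,\qquad Q_\ell=Q_{\ell-1}+n_\ell n_\ell^{\mathsf T}.$$
One of the first $d-2$ loops is a point loop, whose vector has length at least 1. So there is a least $m$, with $1\le m\le d-2$, for which the operator norm $\|Q_m\|$ is at least 1.

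Let $q=\lceil\|n_m\|\rceil$. For the analysis, replace $t_m$ by $\lfloor t_m/q\rfloor$, which merges consecutive iterations of loop $m$. This replaces $n_m$ by $n_m/q$, and we redefine $Q_m$ accordingly. Either $q=1$, or the new $n_m$ has length in $(1/2,1]$. In both cases $1/4\le\|Q_m\|\le2$.

For $1\le\ell\le m$, let $\alpha_\ell\le\beta_\ell\le\gamma_\ell$ be the semi-axes of
$$E_\ell=\{v:v^{\mathsf T}Q_\ell v\le1\}.$$
They lie in $[2^{-1/2},N]$, and $\alpha_m\le2$.

**Lemma 7 (Tile Shape).** *For $1\le\ell\le m$, $\Psi\gtrsim N^3\sqrt{\beta_\ell\gamma_\ell}/\alpha_\ell$.*

*Proof.* Use one window for each value of $(t_1,\dots,t_\ell)$ that occurs. Two products in one window differ by a vector $v$ with $v^{\mathsf T}Q_\ell v\le3+\ell$.

The trace of $Q_\ell$ is at least $\alpha_\ell^{-2}$, so some diagonal entry is at least $\alpha_\ell^{-2}/3$. A line parallel to the corresponding axis meets each window in $O(\alpha_\ell)$ products. For the array with that axis, $F\gtrsim N^3/\alpha_\ell$.

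To bound $W$, take a maximal set of products whose pairwise differences lie outside $E_\ell$. The translates of $\frac12E_\ell$ centered at these products are disjoint and lie in a cube of side $2N$. There are thus $O(N^3/(\alpha_\ell\beta_\ell\gamma_\ell))$ of them. By maximality, the translates of $E_\ell$ with the same centers cover all products.

On one such translate, $n_r\cdot p$ varies by at most 2 for every $r\le\ell$. Each of the first $\ell$ indices therefore takes at most three values once the enclosing indices are fixed, and the translate meets at most $3^\ell$ windows. Hence $W\lesssim N^3/(\alpha_\ell\beta_\ell\gamma_\ell)$. Substituting into $F^{3/2}/\sqrt W$ proves the lemma. $\square$

Set $\alpha_0=\alpha_{-1}=N$ and $n_0=0$. On a plane orthogonal to $n_\ell$, the forms $Q_\ell$ and $Q_{\ell-1}$ agree. So $E_\ell$ contains a centered disc of radius $\alpha_{\ell-1}$, and $\beta_\ell\ge\alpha_{\ell-1}$. Likewise, a line orthogonal to both $n_\ell$ and $n_{\ell-1}$ shows that $\gamma_\ell\ge\alpha_{\ell-2}$. Lemma 7 gives
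$$\log\alpha_{\ell-1}+\log\alpha_{\ell-2}-2\log\alpha_\ell\le2\psi+O(1)\qquad(1\le\ell\le m).$$
Apply Lemma 2 with $n=m+2\le d$ and $a_t=\log\alpha_{m+2-t}$. The result is
$$\psi\ge\kappa_{m+2}\log(N/2)-O(1)\ge\kappa_d\log N-O(1).$$
Lemma 1 turns this into a bound on DMD.

**Theorem 3 (Tiling DMD).** *For fixed $d\ge3$, every tiling of depth $d$ has $DMD\gtrsim N^{3+\kappa_d}$. By Theorem 2, the optimum is $\Theta(N^{3+\kappa_d})$.*

### 5.3 Cyclic Nests

Let $N=abc$, where $a,b,c$ are pairwise coprime and of similar size, for example $2m-1$, $2m$ and $2m+1$. Consider this program:

```
for (x = 0; x < N; x++)
  for (y = 0; y < N; y++)
    for (z = 0; z < N; z++) {
      i = (a*b*x + a*c*y + b*c*z) % N;
      j = (b*c*x + a*b*y + a*c*z) % N;
      k = (a*c*x + b*c*y + a*b*z) % N;
      C[i][j] += A[i][k] * B[k][j];
    }
```

In the innermost loop, the three subscripts have periods $a$, $b$ and $c$. By the Chinese remainder theorem, this single loop performs a whole $a\times b\times c$ block multiplication. The program belongs to the following family.

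**Definition 5 (Cyclic Nest).** A cyclic nest of depth $d$ is a classical program whose products are formed by $d$ nested loops $0\le t_\ell<L_\ell$. Iteration $t$ forms the product $\sum_\ell t_\ell v_\ell\in\mathbb Z_N^3$, and $L_\ell$ is the order of $v_\ell$ in $\mathbb Z_N^3$.

Every invertible linear change of the naive nest's subscripts modulo $N$ gives a cyclic nest of depth 3.

Number the loops $1,\dots,d$ from the inside. Let $H_\ell$ be the subgroup generated by $v_1,\dots,v_\ell$, with $H_0=0$. A level-$\ell$ block is then a coset of $H_\ell$.

#### 5.3.1 Upper Bound

Let $d\ge3$ and $N=q_1\cdots q_d$, where the factors are pairwise coprime and each is $\asymp N^{1/d}$. One choice is $q_\ell=1+\ell\,m\,d!$ for an integer $m\ge1$. A prime dividing two of these numbers would divide $m\,d!$, and hence would divide 1. As $m$ grows, the ratio of consecutive values of $N$ tends to 1. Any input can therefore be padded with zeros to such a size.

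Reading indices cyclically modulo $d$, put
$$v_\ell=\left(\frac N{q_\ell},\ \frac N{q_{\ell+1}},\ \frac N{q_{\ell+2}}\right).$$
Let $\Gamma_\ell$ be the subgroup of $\mathbb Z_N$ of order $q_\ell$. By coprimality, $v_\ell$ generates $\Gamma_\ell\times\Gamma_{\ell+1}\times\Gamma_{\ell+2}$. Each $\Gamma_\ell$ occurs once in each coordinate, and $\mathbb Z_N=\bigoplus_\ell\Gamma_\ell$. The nest thus forms every product exactly once. Moreover, $H_\ell$ is a Cartesian product of three subgroups, each of order $\asymp N^{\ell/d}$.

Consider a reuse for which $\ell$ is the outermost loop where the two iterations differ. It lies within a level-$\ell$ block, so its distance is $O(N^{2\ell/d})$. It ends at the first access to its entry in some level-$(\ell-1)$ block, and there are $O(N^{3-(\ell-1)/d})$ such accesses in all. Each loop therefore contributes $O(N^{3+1/d})$ to the DMD. Reuses within one iteration add $O(N^3)$.

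#### 5.3.2 Lower Bound

Now take any cyclic nest, for any $N$. Let $R_{X,\ell}=|H_\ell\cap\ker\pi_X|$, and put $\Pi_\ell=R_{A,\ell}R_{B,\ell}R_{C,\ell}$. The three kernels are the coordinate axes, so $\Pi_\ell\le|H_\ell|$. Also $\Pi_0=1$ and $\Pi_d=N^3$.

Fix $X$ and $\ell$. Let $s$ be the order of $\pi_X(v_\ell)$ modulo $\pi_X(H_{\ell-1})$. It divides $L_\ell$, so we can cut the execution into windows of $s$ consecutive iterations of loop $\ell$. Each window touches $|\pi_X(H_\ell)|=|H_\ell|/R_{X,\ell}$ entries of $X$, each exactly $R_{X,\ell-1}$ times. Hence
$$\frac\Psi{N^3}\ge\frac1{R_{X,\ell-1}}\sqrt{\frac{|H_\ell|}{R_{X,\ell}}}.$$
Multiplying over the three arrays gives
$$\left(\frac\Psi{N^3}\right)^3\ge\frac1{\Pi_{\ell-1}}\sqrt{\frac{|H_\ell|^3}{\Pi_\ell}}\ge\frac{\Pi_\ell}{\Pi_{\ell-1}}.$$
Multiplying over $\ell$ gives $(\Psi/N^3)^{3d}\ge N^3$, and Lemma 1 applies.

**Theorem 4 (Cyclic Nest DMD).** *Fix $d\ge3$. Every cyclic nest of depth $d$ has $DMD\ge N^{3+1/d}/6$. After the matrix dimension is padded by a factor $1+o(1)$, some cyclic nest of depth $d$ has $DMD\lesssim N^{3+1/d}$.*

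### 5.4 Summary

| Depth | 3 | 4 | 5 | 6 | 7 | $d$ |
|---|---|---|---|---|---|---|
| Loop nests of [13] | 4 | | 3.5 | | | |
| Optimal tiling | 4 | 3.667 | 3.444 | 3.348 | 3.281 | $3+\kappa_d$ |
| Optimal cyclic nest, padded | 3.333 | 3.25 | 3.2 | 3.167 | 3.143 | $3+1/d$ |
| Affine lower bound, fixed size | 3.204 | 3.145 | 3.112 | 3.091 | 3.077 | $3+\kappa_{3d}$ |

*Table 1: Exponent of $N$ in the DMD of classical multiplication. The last row is rounded down.*

Three consequences follow.

- Extra loops give diminishing returns. Since $d\kappa_d\to3/2$, a tiling needs about $3/(2\varepsilon)$ loops to reach exponent $3+\varepsilon$ for small $\varepsilon$. Every affine program of fixed size needs depth greater than $1/(2\varepsilon)$.
- Packing and temporary management cannot lower any of the optimal exponents, since Lemma 1 already allows them.
- Cyclic nests keep their advantage if the three reductions modulo $N$ are counted as three extra loops, because $1/d<\kappa_{d+3}$ for all $d\ge3$.

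## 6 Related Work

The closest work is that of Smith, Goldfarb and Ding [13], who use the measure proposed by Ding and Smith [3]. Zhu et al. [17, 18] later automated symbolic locality and DMD analysis for affine programs. Their tools evaluate a given program, while Theorem 1 bounds all affine programs of a given size. Aggarwal et al. [1] charged $\sqrt x$ for an access to address $x$, among other cost functions, and found that classical multiplication costs $\Theta(N^3\log N)$ when the program's form is unrestricted.

Hong and Kung [7] determined the order of the I/O complexity at one cache size, and Smith et al. [12] determined its leading constant. Dinh and Demmel [4] give optimal tilings of projective loop nests for a given cache size. Frigo et al. [5] showed that recursion is optimal at all cache sizes at once. Yotov et al. [16] and Ranasinghe et al. [9] compare recursive and tiled code experimentally. We know of no earlier lower bound on multilevel locality in terms of loop depth or reuse dimension. Our bounds are consistent with the success of tuned libraries, since the cache size in Theorem 1 need not occur on the target machine.

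Several ingredients come from earlier work. Changing the resident array from one level to the next is the design principle of the MOMMS algorithms [11]. Section 5.1 supplies tile sizes that are optimal for DMD up to a constant factor. Cyclically skewed subscripts appear in Cannon's algorithm [2], and reindexing by the Chinese remainder theorem underlies Good's prime-factor Fourier transform [6]. Lemma 4 consists of standard lattice point estimates [14, Chapter 3]. Following a lattice while a convex body stretches in one direction is the viewpoint of parametric geometry of numbers [10]. The comparison of semi-axes in Section 5.2 is classical eigenvalue interlacing.

## 7 Conclusion

For classical matrix multiplication, we have determined the optimal DMD exponent of tilings and of padded cyclic nests at every fixed depth. We have also determined it for fixed-size affine programs at every reuse dimension. All of these exponents exceed 3, so DMD separates such loop programs from in-place recursion by a polynomial factor. For general affine programs of fixed size and depth $d\ge3$, the exact exponent within $[3+\kappa_{3d},\,3+1/d]$ remains open.

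## References

[1] A. Aggarwal, B. Alpern, A. K. Chandra and M. Snir. A model for hierarchical memory. STOC, 1987.

[2] L. E. Cannon. *A Cellular Computer to Implement the Kalman Filter Algorithm*. PhD thesis, Montana State University, 1969.

[3] C. Ding and W. Smith. Position paper on Data Movement Distance. MEMSYS, 2021, as cited in [13].

[4] G. Dinh and J. Demmel. Communication-optimal tilings for projective nested loops with arbitrary bounds. arXiv:2003.00119, 2020.

[5] M. Frigo, C. E. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. FOCS, 1999.

[6] I. J. Good. The interaction algorithm and practical Fourier analysis. *Journal of the Royal Statistical Society B* 20, 1958.

[7] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. STOC, 1981.

[8] F. Irigoin and R. Triolet. Supernode partitioning. POPL, 1988.

[9] W. Ranasinghe, N. Prajapati, T. Yuki and S. Rajopadhye. PCOT: cache oblivious tiling of polyhedral programs. arXiv:1802.00166, 2018.

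[10] W. M. Schmidt and L. Summerer. Parametric geometry of numbers and applications. *Acta Arithmetica* 140, 2009.

[11] T. M. Smith and R. A. van de Geijn. The MOMMS family of matrix multiplication algorithms. arXiv:1904.05717, 2019.

[12] T. M. Smith, B. Lowery, J. Langou and R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017, 2017.

[13] W. Smith, A. Goldfarb and C. Ding. Beyond time complexity: data movement complexity analysis for matrix multiplication. arXiv:2203.02536, 2022.

[14] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[15] M. E. Wolf and M. S. Lam. A data locality optimizing algorithm. PLDI, 1991.

[16] K. Yotov, T. Roeder, K. Pingali, J. Gunnels and F. Gustavson. An experimental comparison of cache-oblivious and cache-conscious programs. SPAA, 2007.

[17] Y. Zhu, Y. Pan, C. Ding and Y. Wu. Fully symbolic analysis of loop locality: using imaginary reuse to infer real performance. arXiv:2603.10196, 2026.

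[18] Y. Zhu, Y. Pan, Y. Wu and C. Ding. AutoLALA: automatic loop algebraic locality analysis for AI and HPC kernels. arXiv:2604.05066, 2026.
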